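# Maximum satisfiable subsystems of width three are hard to approximate within a polynomial factor if 3SAT needs nearly exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In r-MAX-SATISFY we are given m linear equations over the rationals, each with at most r variables, and want to satisfy as many as possible. Nutov and Reichman gave an $\Omega(m^{-1+1/r})$-approximation algorithm for every fixed r. We show that losing a fixed power of m is unavoidable already for $r=3$, provided that for some constant C, 3SAT with N clauses cannot be decided in time $2^{O(N/\log^C N)}$. The lower bounds previously known to us for constant width, by reduction from 3SAT, exclude only ratios $m^{-o(1)}$. Our main tool is a two-query test for a hidden permutation.

**Key words:** Linear equations, Satisfiable systems, Hardness of approximation

## 1 Introduction

An inconsistent system of linear equations may still have large consistent subsystems. We study how well the largest one can be approximated when the equations are short.

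**r-MAX-SATISFY:**
*Instance:* A system of m linear equations over $\mathbb Q$ with positive weights and of *width* at most r, meaning that no equation has more than r variables.
*Objective:* Find an assignment maximizing the weight of the satisfied equations.

Nutov and Reichman [18] achieved the ratio $\Omega(m^{-1+1/r})$ for every fixed r, and pointed out the distance between this ratio and the known lower bounds. For width 2, Feige and Reichman [11] excluded $2^{-\log^{1-\varepsilon}m}$ unless NP has quasi-polynomial algorithms. For width 3, every constant ratio is NP-hard even on almost satisfiable systems [15]. The polynomial lower bounds of [2,12,18] use logarithmic width.

A standard gadget turns a gap for r-ary constraints into a gap for width r, so further bounds follow from low-error proof systems. The system of [7] gives NP-hardness of the ratio $2^{-\log^{1-\varepsilon}m}$ at constant width. That of Dinur, Harsha and Kindler [8] gives a polynomial gap at width $(\log\log m)^{O(1)}$. Parallel repetition [19], with a subexponential blow-up, excludes $m^{-1/O(\log\log m)}$ at width 2; see the discussion in [8]. The gap of Dinur and Manurangsi [9] is polynomial in the number of variables, but not in the size of the instance. All these results leave room for an $m^{-o(1)}$-approximation at every fixed width. We obtain a polynomial gap at width three.

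**Theorem 1.1** *For every constant C there are a constant $\delta>0$ and a deterministic reduction with running time $2^{O(N/\log^C N)}$ that does the following. It maps a 3CNF formula with N clauses to a number $t^*$ and a system of m unit-weight equations of width 3. If the formula is satisfiable then $\mathsf{opt}\ge t^*$, and otherwise $\mathsf{opt}<t^*/m^{\delta}$.*

Running an approximation algorithm on the output gives:

**Theorem 1.2** *Assume that for some constant C, 3SAT with N clauses cannot be decided in deterministic time $2^{O(N/\log^C N)}$. Then there is $\delta>0$ such that, for every $r\ge3$, r-MAX-SATISFY has no polynomial-time $m^{-\delta}$-approximation algorithm.*

Under this assumption the best ratio is therefore $m^{-\Theta(1)}$ for every fixed $r\ge3$. The proof also gives polynomial hardness, in terms of the instance size, for Max 3-CSP over a large alphabet.

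The assumption is weaker than the Exponential Time Hypothesis (ETH). This matters, because the revised version of [17] reports that OpenAI has refuted ETH with an algorithm of running time $2^{O(n\log\log n/\sqrt{\log n})}$ on n variables. That bound rules out only $C<1/2$ in our assumption. On the other hand, our assumption is stronger than the Almost-ETH of [17], which excludes time $2^{n^{1-\varepsilon}}$.

The idea of the reduction is as follows. We need a prover to commit to T short polynomials, at a cost much smaller than their total length. There are so few short polynomials that we can enumerate all multisets of T of them. Only their order then remains unknown, and we show that two queries can force the prover to commit to an order. The third query ties different commitments to one proof.

The honest strategy in our test pairs up coordinates so that winning one wins the other. This is the mechanism of Feige's counterexample to naive parallel repetition [10]. We prove a converse for our test: every strategy that does nearly as well must contain such a pairing. Checking values against a sorted list is familiar from lookup arguments [14]. Reading many variables through one curve comes from [3], and conditioning on a few coordinates follows [19].

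**Preliminaries:**

We write $\mathsf{opt}$ for the optimum, H for Shannon entropy and I for mutual information. For a tuple V, its restriction to a set S of coordinates is $V_S$. We use four known results.

**(F1)** [6] There are constants $\kappa>0$, $C_0$, $D_0$ and a polynomial-time map from 3CNF formulas with N clauses to 3CNF formulas with $M=O(N\log^{C_0}N)$ clauses, in which each variable occurs at most $D_0$ times. Satisfiable formulas stay satisfiable. In the image of an unsatisfiable formula, every assignment violates at least $\kappa M$ clauses. By taking disjoint copies we may assume $M\ge N$.

**(F2)** [1] There are explicit regular graphs of constant degree on M vertices in which a random walk of length j avoids any given set of at least $\kappa M/2$ vertices with probability $2^{-\Omega(\kappa j)}$.

**(F3)** [16, Theorem 1.5] There is a constant $\tau_0\in(0,1]$ with the following property. Let F be a finite field, $g:F^c\to F$ and $\eta>(d/|F|)^{\tau_0}$. Assign to each line a polynomial of degree at most d. Suppose that, for a random line and a random point on it, this polynomial agrees with g with probability at least $2\eta$. Then g agrees with some polynomial of total degree at most d on at least an $\eta$ fraction of $F^c$.

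**(F4)** [13] If $\chi:\{\pm1\}^K\to\{\pm1\}$ has Fourier weight $1-\eta$ on level one, then $\chi$ differs from some coordinate function, or from its negation, on an $O(\eta)$ fraction of the inputs.

## 2 The reduction

The reduction combines a permutation test with a verifier for 3SAT. We state their properties here and prove them in Sections 3 and 4.

**The permutation test.** Let $\Sigma$ be a set of size q, let $\Delta$ be a nonempty set, and let $\Omega=\Sigma\times\Sigma\times\Delta$. Let U consist of T *positions* and T *slots*. A *word* is an element $V\in\Omega^U$. Its *address* $\mathrm{ad}(V)\in\Sigma^U$ consists of the first component of $V_u$ at each position u and the second component at each slot. Given $E\subseteq\Omega\times\Omega$, two tuples over $\Omega$ are *adjacent* if they form a pair of E in every coordinate.

**Theorem 2.1** *For every $\gamma>0$ there is a rational $\theta\in(0,1/20]$ with the following property. Fix a rational $\iota\in(0,\theta]$, let q and T be sufficiently large, and let $|\Delta|\le q^\theta$. Then in time $2^{\mathrm{poly}(q)}$ one can find $E\subseteq\Omega\times\Omega$ such that:*

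*(i) Any two subsets of $\Omega$ of size $q^2$ are joined by at least $q^{4-\iota}/2$ pairs of E.*

*(ii) Let $\mathcal W$ be a set of adjacent pairs of words, in which distinct first words have distinct addresses and distinct second words have distinct addresses. If $|\mathcal W|\ge q^{4T-(1+\theta)\iota T}$, then there is a bijection $\pi$ from positions to slots such that at least $q^{2T-2\iota T}$ of the first words V satisfy $V_u=V_{\pi(u)}$ for all but at most $\gamma T$ positions u.*

**The verifier.** Apply (F1) to the input formula, and call the result $\Psi$. We assume that N is large and that $C,C_0$ are positive integers. Outside Section 3, hidden constants may depend on C. Set
$$\gamma=\frac{\kappa}{40D_0},\qquad c=4(C+C_0+1),\qquad h=\lceil\log^{1/4}N\rceil,\qquad d=ch,\qquad T=\lceil 3M/h^c\rceil .$$
Let F be the field whose size Q is the least power of two that is at least $d^4$. Divide the variables of $\Psi$ into T *blocks* of size at most $h^c$. Identify the variables of each block with distinct points of a fixed grid of side h in $F^c$. Any $5\gamma T$ blocks meet at most $\kappa M/2$ clauses.

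Sample $\lfloor\gamma kT/3\rfloor$ clauses by the walk of (F2). Here $k=O(\log Q)$ is chosen so that any given set of at least $\kappa M/2$ clauses is avoided with probability at most $Q^{-2T}$. A block is *crowded* if more than k of its variables occur in sampled clauses. At most $\gamma T$ blocks are crowded. In each block, mark k points by a fixed rule. Unless the block is crowded, the marked points include all its sampled variables.

Fix distinct $\tau_1,\dots,\tau_k\in F$. Independently for each block u, choose a uniform $\nu_u\in F^c$ and a uniform polynomial map $\Gamma_u:F\to F^c$ of degree at most $k+1$ that sends $\tau_i$ to the i-th marked point for every i. They define the *surface*
$$\sigma_u(\tau,\mu)=\Gamma_u(\tau)+\mu\,\nu_u .$$
A *challenge* e consists of the walk and the T surfaces. It is uniform over a set of size $N_e=Q^{O(T)}$.

Fix $F_0\subseteq F\setminus\{\tau_1,\dots,\tau_k\}$ of size $Q/2$, and let $X=F_0\times F$. For $x\in X^T$ write $\sigma(x)=(\sigma_u(x_u))_u$. Given the walk, the values of $\Gamma_u$ at two distinct elements of $F_0$ are independent and uniform.

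Let $\mathcal P$ be the set of polynomials $P(\tau,\mu)$ of degree at most $d(k+1)$ in $\tau$ and at most d in $\mu$. Since $\log|\mathcal P|=O(d^2\log^2Q)=o(\log T)$, we have $|\mathcal P|\le\sqrt T$. Let $\mathrm{bits}(P)\in\{0,1\}^k$ indicate which of the values $P(\tau_i,0)$ are nonzero. We read these bits as truth values of the marked points.

Consider a table $f:(F^c)^T\to F^T$ and, for each challenge e, a reply $P^e\in\mathcal P^T$. A pair $(e,x)$ is *nearly accepted* if there is a set G of at least $(1-2\gamma)T$ uncrowded blocks such that:

- $f(\sigma(x))_u=P^e_u(x_u)$ for all $u\in G$;
- the values $\mathrm{bits}(P^e_u)$ satisfy every sampled clause whose variables all lie in blocks of G.

**Theorem 2.2** *There is a constant $\beta>0$ such that, if $\Psi$ is unsatisfiable, then for every table and all replies, a uniform pair $(e,x)$ is nearly accepted with probability less than $Q^{-\beta T}$.*

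**Combining the two.** Take $\theta$ from Theorem 2.1 and let $\Delta=F\times\{0,1\}^k$. Let $q\ge Q^2$ be a constant integer power of Q with $|\Delta|\le q^\theta$. Choose a rational constant $\iota\in(0,\theta]$ with $q^{4\iota}\le Q^\beta$, and find E. Fix a map $\Sigma\to X$ whose fibres have equal size, and use it to evaluate polynomials and surfaces on $\Sigma$. Identify positions with blocks.

A *catalog* $\mathcal C$ is a multiset of T members of $\mathcal P$. Listed in sorted order, it gives each slot v a polynomial $P_v$. There are at most $(T+1)^{|\mathcal P|}\le2^T$ catalogs. Write the symbols of a word as $V_u=(x_u,z_u,w_u,b_u)$, with $w_u\in F$ and $b_u\in\{0,1\}^k$. The word is *legal* for $(e,\mathcal C)$ if:

- $w_v=P_v(x_v)$ and $b_v=\mathrm{bits}(P_v)$ at every slot v;
- the bits $b_u$ at the positions satisfy all sampled clauses that meet no crowded block.

For every challenge e, catalog $\mathcal C$ and address $\alpha$, introduce variables $A[e,\mathcal C,\alpha]$ and $A'[e,\mathcal C,\alpha]$, whose values are words. For every $\xi\in(F^c)^T$, introduce a variable $B[\xi]$ with values in $F^T$. For every $(e,\mathcal C)$ and every adjacent pair $(V,V')$ with V legal, form the conjunction
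$$A[e,\mathcal C,\mathrm{ad}(V)]=V\quad\wedge\quad A'[e,\mathcal C,\mathrm{ad}(V')]=V'\quad\wedge\quad B[\sigma(x)]=w ,$$
where $x=(x_u)$ and $w=(w_u)$ are read from the positions of V. The number of conjunctions is $L\le q^{O(T)}$. Let $\mathsf{val}$ be the largest number of them that can hold together.

Suppose that $\Psi$ is satisfiable. On each block u, extend a satisfying 0/1 assignment to a polynomial $y_u:F^c\to F$ of degree at most d. Set $B[\xi]=(y_u(\xi_u))_u$. For each e, take the catalog formed by the polynomials $y_u\circ\sigma_u$, and a bijection $\pi$ with $P_{\pi(u)}=y_u\circ\sigma_u$. Given an address, with entries $x_u$ at the positions and $z_v$ at the slots, let both A and A' take the word
$$V_u=V_{\pi(u)}=\bigl(x_u,\ z_{\pi(u)},\ P_{\pi(u)}(x_u),\ \mathrm{bits}(P_{\pi(u)})\bigr).$$
This word has the given address, is legal, and agrees with B. As the address varies, the symbols at the T positions range independently over sets of size $q^2$. By Theorem 2.1(i),
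$$\mathsf{val}\ge v_{\rm yes}:=N_e\,2^{-T}q^{4T-\iota T}.$$

Now suppose that $\Psi$ is unsatisfiable, and fix any assignment. Let $f(\xi)$ be the value of $B[\xi]$. Let $\mathcal W_{e,\mathcal C}$ be the set of pairs $(V,V')$ whose conjunction for $(e,\mathcal C)$ holds. It meets the condition on addresses in Theorem 2.1(ii), and so has at most $q^{4T}$ elements. Call e *good* if $|\mathcal W_{e,\mathcal C}|\ge q^{4T-(1+\theta)\iota T}$ for some $\mathcal C$.

For a good e, take such a catalog and the bijection $\pi$ of Theorem 2.1(ii), and set $P^e_u=P_{\pi(u)}$. Each word provided by the theorem gives a nearly accepted pair $(e,x)$, with G the set of uncrowded positions where $V_u=V_{\pi(u)}$. At most $q^T$ of these words share one $x\in\Sigma^T$. Hence $(e,x)$ is nearly accepted for at least a $q^{-2\iota T}$ fraction of all x. By Theorem 2.2 and the choice of $\iota$, less than a $q^{-2\iota T}$ fraction of the challenges are good. Therefore
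$$\mathsf{val}\le v_{\rm no}:=N_e\,2^{T+1}q^{4T-(1+\theta)\iota T}.$$

**From conjunctions to equations.** We use the gadget of [2,12,18]. Encode the values of the variables by integers. If the i-th conjunction is $A=a\wedge A'=a'\wedge B=b$, replace it by the L equations
$$(A-a)+j\,(A'-a')+j^2(B-b)=0,\qquad (i-1)L<j\le iL .$$
This gives $m=L^2$ pairwise inequivalent equations of width 3. If a rational assignment satisfies the conjunction, all L equations hold. Otherwise at most two hold, since a nonzero polynomial of degree at most two has at most two roots. Thus
$$L\cdot\mathsf{val}\le\mathsf{opt}\le L(\mathsf{val}+2).$$

Set $t^*=Lv_{\rm yes}$. The ratio between the two cases is at least
$$\frac{v_{\rm yes}}{3v_{\rm no}}=\frac{q^{\theta\iota T}}{6\cdot4^T}>q^{\theta\iota T/2}.$$
As $m\le q^{O(T)}$, this exceeds $m^\delta$ for a constant $\delta>0$. Finally, $q=\mathrm{polylog}\,N$ and $T=O(N/\log^{C+1}N)$, so the running time $q^{O(T)}$ is $2^{O(N/\log^CN)}$. This proves Theorem 1.1.

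## 3 Proof of Theorem 2.1

In this section logarithms are to base q and $O(\cdot)$ hides absolute constants. The term $o(1)$ tends to zero as $q\to\infty$, for fixed $\theta,\iota$ and uniformly in T. Put
$$n=2T,\qquad p=q^{-\iota},\qquad s=\lceil7/\iota\rceil,\qquad t=\lceil q^{3\iota}\rceil,\qquad \varepsilon=\sqrt\theta .$$
We write $a\lesssim b$ for $a\le b+O(\varepsilon)n$. A symbol has entropy at most $2+\theta$, and a subset of U has entropy $o(n)$.

The plan is to show that each new unpredictable symbol in the first word costs about $\iota$ in mutual information with the second word. The size of $\mathcal W$ allows only about T such symbols among the 2T coordinates, and this will force the coordinates to repeat in pairs.

**Lemma 3.1** *There is a bipartite graph $E\subseteq\Omega\times\Omega$ that satisfies Theorem 2.1(i) and the following.*

*(a) Any s left vertices have fewer than s common neighbors.*

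*(b) Let $j\in\{1,2\}$. Take at most t left j-tuples and at most t right j-tuples, such that tuples on the same side share no entry and no left tuple repeats an entry. Then fewer than $6p^jt^2$ pairs of tuples are adjacent.*

**Proof:** Include each edge independently with probability p. Property (i) fails with probability at most $|\Omega|^{2q^2}e^{-pq^4/8}$. Property (a) fails with probability at most $q^{6s}p^{s^2}\le q^{-s}$.

In (b), different pairs of tuples use disjoint sets of j potential edges, so their adjacencies are independent events of probability $p^j$. By the Chernoff bound, a given choice of tuples fails with probability at most $2^{-6p^jt^2}\le2^{-6tq^\iota}$. There are $q^{O(t)}$ choices. All three failure probabilities tend to zero. □

We find such a graph by exhaustive search.

Call a random symbol *exposed* when the value it takes has probability more than $q^{-10\iota}$. There are at most $q^{10\iota}$ such values. Let $\omega$ be a random symbol that is exposed with probability $\alpha$, and let $\bar\omega$ be either of its two $\Sigma$-components. Then $H(\bar\omega)\le10\iota\alpha+(1-\alpha)+o(1)$ and $H(\omega)\le10\iota+(2+\theta)(1-\alpha)+o(1)$. Hence
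$$\alpha\le2(1-H(\bar\omega))+o(1),\qquad 1-\alpha\ge H(\omega)/2-O(\theta).\tag{1}$$

The *weight* of a random tuple of symbols is zero if some entry is exposed, and is the number of distinct entries otherwise. Exposure of an entry refers to the distribution of that entry alone.

**Lemma 3.2** *Let $\omega,\omega'$ be jointly distributed tuples of length one or two that are always adjacent. Then*
$$I(\omega;\omega')\ge\iota\,\mathbb E\bigl[\mathrm{weight}(\omega)-2\cdot\#\{\text{exposed entries of }\omega'\}\bigr]-o(1).$$

**Proof:** For $j=1,2$, let $\mathcal A_j$ be the event that the tuples are adjacent, $\omega$ has weight j, and $\omega'$ has no exposed entry. We claim that $\mathcal A_j$ has probability at most $7p^j$ under the product of the two marginals.

Draw t independent tuples from each marginal. Keep the left tuples of weight j and the right tuples with no exposed entry, and truncate them to their first j entries. Two kept tuples on the same side share an entry with probability at most $4t^2q^{-10\iota}\le p^2$. If this does not happen, Lemma 3.1(b) applies. So the expected fraction of the $t^2$ pairs that lie in $\mathcal A_j$ is at most $6p^j+p^2$, which proves the claim.

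Now apply data processing for relative entropy to the partition into $\mathcal A_1$, $\mathcal A_2$ and the rest. With probabilities taken under the joint distribution,
$$I(\omega;\omega')\ge\sum_{j=1,2}\Pr[\mathcal A_j]\log\frac1{7p^j}-\log3 .$$
The lemma follows. □

Let $(V,V')$ be uniform on $\mathcal W$. We will shortly pass to a subset of $\mathcal W$, so we use only the weaker bound $|\mathcal W|\ge q^{2n-(1+2\theta)\iota T}$. Each word is determined by its address, so $H(V),H(V')\le n$. Therefore
$$I(V;V')\le(1+2\theta)\iota T\le\iota n,\qquad H(V\mid V'),\ H(V'\mid V)\ge n-\iota n.\tag{2}$$
Also, V is determined by $V_J$ together with its address outside J. So if a random variable Z determines a set $J\subseteq U$, then
$$\mathbb E|J|\le H(V_J\mid Z)+n-H(V\mid Z).\tag{3}$$

**Lemma 3.3** *Let Z be independent of V' given V. Let $B_1,B_2,\dots$ be disjoint subsets of U of size one or two, determined by Z, with union B. Let $\mathrm{wt}$ be the sum of the weights of the tuples $V_{B_i}$, each taken in its distribution conditioned on Z and $V_{B_1},\dots,V_{B_{i-1}}$. Then*
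$$I(V_B;V'_B\mid Z)\ge\iota\bigl(\mathbb E\,\mathrm{wt}-O(\theta)n\bigr).$$
*In particular, $I(V_B;V'_B\mid Z)\ge\iota\bigl(H(V_B\mid Z)/2-O(\theta)n\bigr)$.*

**Proof:** Let $Z_i=(Z,V_{B_1},\dots,V_{B_{i-1}})$. By the chain rule, the left side is at least $\sum_iI(V_{B_i};V'_{B_i}\mid Z_i)$. Apply Lemma 3.2 to each term.

Conditioned on any function of $(Z,V)$, the entropy of $\mathrm{ad}(V')_u$ is at least $H(\mathrm{ad}(V')_u\mid V)$. So by (1) and (2), the expected total number of exposed entries of V' is at most
$$2\sum_{u\in U}\bigl(1-H(\mathrm{ad}(V')_u\mid V)\bigr)+o(n)\le2\iota n+o(n).$$
This gives the first claim. For the second, use singletons and the second inequality of (1). □

Next we choose about T coordinates that almost determine V. Order U, and let $K(V)$ be the set of coordinates that are not exposed given the earlier ones. Lemma 3.3 and (2) give $\mathbb E|K(V)|\le T+O(\theta)n$. With probability at least $1/(n+1)$, the size of $K(V)$ exceeds its mean by at most one. Hence some set K of size at most $T+O(\theta)n$ has $\Pr[K(V)=K]\ge4^{-n}$.

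Restrict $\mathcal W$ to the pairs with $K(V)=K$. The weaker bound on $|\mathcal W|$ still holds, and with it (2), (3) and Lemma 3.3. Each coordinate outside K now has at most $q^{10\iota}$ possible values given the earlier ones, so $H(V\mid V_K)\le10\iota n$. Together with (2), this gives
$$H(V_K\mid V')\ge n-11\iota n,\qquad \bigl||K|-T\bigr|=O(\theta)n.\tag{4}$$

**Lemma 3.4** *For every $S\subseteq K$ there is a random set $J(S)\subseteq U$, independent of V given V', such that*
$$\mathbb E|J(S)|\gtrsim2|S|,\qquad H\bigl(V_{J(S)}\mid V_S,V',J(S)\bigr)\lesssim0 .$$

**Proof:** Let $S^*=K\setminus S$ and $Z=(V_S,V'_{S^*})$. By the chain rule,
$$I(V;V')=I(V_S;V')+I(V;V'_{S^*}\mid V_S)+I(V;V'\mid Z).$$
Apply Lemma 3.3 to S, and then to $S^*$ conditioned on $V_S$. The first two terms sum to at least $\iota(H(V_K)/2-O(\theta)n)$. By (2) and (4),
$$I(V;V'\mid Z)=O(\theta\iota)n.$$

Given $(V',V_S)$, let $V,V^1,V^2,\dots$ be independent and identically distributed. Let $J_j$ be the set of u for which $V^1_u,\dots,V^j_u$ take fewer than s distinct values. For each u, there are at most s indices j such that $u\in J_j$ and $V^{j+1}_u$ is a new value. So for some $j\le s/\varepsilon$, the expected number of such u is at most $\varepsilon n$. Fix this j, and put $Y=(V^1,\dots,V^j)$ and $J=J_j$. Since the copies are independent given $(V',Z)$,
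$$I(Y;V'\mid Z)\le j\cdot I(V;V'\mid Z)\lesssim0.\tag{5}$$

By symmetry we may replace $V^{j+1}$ by V. We can describe $V_J$ from Y by giving the coordinates with new values, those values, and an index below s for every other coordinate of J. Thus $H(V_J\mid Y)\lesssim0$. Since Y is independent of V given $(V',V_S)$,
$$H(V_J\mid V_S,V',J)=H(V_J\mid V_S,V',Y)\lesssim0.\tag{6}$$
Now (3), with conditioning on $(V',J)$, gives $\mathbb E|J|\lesssim2|S|$.

Given V', draw a copy $(\hat Z,\hat Y,\hat J)$ of $(Z,Y,J)$, independently of $(V,Y)$. Put $\mathcal Y=(Z,Y,\hat Z,\hat Y)$. By conditional independence, (2) and (5),
$$I(V';\mathcal Y)\le H(V'_{S^*})+2\bigl(I(V';V_S\mid V'_{S^*})+I(V';Y\mid Z)\bigr)\lesssim2|S^*| .$$
For $u\notin J\cap\hat J$, the symbol $V'_u$ is a common neighbor of s distinct symbols known from $\mathcal Y$. By Lemma 3.1(a) it has fewer than s possible values. These symbols and the address on $J\cap\hat J$ determine V'. Hence
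$$\mathbb E|J\cap\hat J|\gtrsim H(V'\mid\mathcal Y)\gtrsim n-2|S^*|\gtrsim2|S| .$$

Since $\mathbb E|\hat J|=\mathbb E|J|\lesssim2|S|$, it follows that $\mathbb E|\hat J\setminus J|\lesssim0$. Take $J(S)=\hat J$. Its expected size is as required. The entropy in the statement is at most $H(J)+3\,\mathbb E|\hat J\setminus J|$ plus the left side of (6). □

Draw all the sets $J(S)$ given V', independently of V, and let $\Theta$ consist of V' and these sets. From now on we also use auxiliary randomness independent of $(V,\Theta)$. We write $H^*$ and $I^*$ for quantities conditioned on $\Theta$ and on this randomness. By (2), $H^*(V)\ge n-\iota n$.

A *uniform set* is a subset of K, determined by $\Theta$ and the auxiliary randomness, that is uniformly distributed for each value of $\Theta$. Averaging Lemma 3.4 shows that every uniform set S satisfies $\mathbb E|J(S)|\gtrsim T$ and $H^*(V_{J(S)}\mid V_S)\lesssim0$.

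**Lemma 3.5** *There is a map $\phi:U\to K$, determined by $\Theta$, such that $H^*(V_{\phi^{-1}(S)})\lesssim T$ for uniform S. Moreover, the expected number of coordinates in fibres of size other than two is $\lesssim0$.*

**Proof:** For uniform sets $S_1,S_2,S_3$ with any joint distribution, (3) gives
$$\mathbb E|J(S_1)\cup J(S_2)\cup J(S_3)|\lesssim2\,\mathbb E|S_1\cup S_2\cup S_3|.\tag{7}$$
For each value of $\Theta$, define $\chi_u(S)=1$ if $u\in J(S)$ and $\chi_u(S)=-1$ otherwise. Let $W_0(u)$ and $W_1(u)$ be the Fourier weights of $\chi_u$ on levels zero and one.

Let S be uniform and $D=J(S)\cap J(K\setminus S)$. By (4),
$$I^*(V_S;V_{K\setminus S})\le(2+\theta)|K|-H^*(V_K)\lesssim0 .$$
Hence
$$H^*(V_D)\le I^*(V_S;V_{K\setminus S})+H^*(V_D\mid V_S)+H^*(V_D\mid V_{K\setminus S})\lesssim0,$$
and (3) gives $\mathbb E|D|\lesssim0$. Both $J(S)$ and $J(K\setminus S)$ have expected size $\gtrsim n/2$, so the expected number of coordinates in neither is also $\lesssim0$. The probability that $\chi_u(S)=\chi_u(K\setminus S)$ equals the weight of $\chi_u$ on even levels. Therefore $\mathbb E\sum_uW_0(u)\lesssim0$.

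Obtain S' from S by flipping each membership independently with probability 1/4. Then $\mathbb E|S\cup S'|=5|K|/8$, so (7) gives $\mathbb E|J(S)\triangle J(S')|\lesssim n/4$. Consequently,
$$\frac n2\lesssim\mathbb E\sum_u\chi_u(S)\chi_u(S')\le\mathbb E\sum_u\Bigl(W_0(u)+\frac{W_1(u)}2+\frac{1-W_1(u)}4\Bigr).$$
Thus $\mathbb E\sum_u(1-W_1(u))\lesssim0$. By (F4) there is a map $\phi$ such that, with total expected error $\lesssim0$, each event $u\in J(S)$ coincides either with $\phi(u)\in S$ or with its negation.

Let $n_-$ count the negated cases. Apply (7) with $S_1,S_2$ independent and $S_3=S_1\triangle S_2$. An element of K lies in at least one of these sets with probability 3/4, and never in all three. This gives $3n/4+\mathbb E\,n_-/4\lesssim3n/4$, so $\mathbb E\,n_-\lesssim0$. Hence $\mathbb E|J(S)\triangle\phi^{-1}(S)|\lesssim0$, and
$$H^*(V_{\phi^{-1}(S)})\lesssim H^*(V_S)\lesssim T .$$

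Finally, let R be the set of $i\in K$ with $|\phi^{-1}(i)|\ge3$. The sets S and $S\triangle R$ are uniform, and their union is $S\cup R$. By (7),
$$\tfrac12\bigl(n+\mathbb E|\phi^{-1}(R)|\bigr)\lesssim|K|+\mathbb E|R| .$$
So $\mathbb E\sum_{i\in R}(|\phi^{-1}(i)|-2)\lesssim0$. The fibre sizes sum to $n=2|K|\pm O(\theta)n$, so also $\mathbb E\sum_{i\in K}\bigl||\phi^{-1}(i)|-2\bigr|\lesssim0$. This proves the last claim. □

Call a fibre of size two a *couple*. A couple is *unequal* if V has different symbols at its two coordinates.

**Lemma 3.6** *The expected number $n_{\ne}$ of unequal couples is $\lesssim0$.*

**Proof:** Let S be uniform and independent of $(V,\Theta)$. Given V, draw a fresh copy V'' of V', independently of $Z=(\Theta,S)$. Apply Lemma 3.3 to $(V,V'')$ and Z. For the sets $B_i$, take first the couples contained in $\phi^{-1}(S)$, and then all other coordinates as singletons. Since $I(V;V''\mid Z)\le I(V;V'')$, inequality (2) gives $\mathbb E\,\mathrm{wt}\lesssim T$.

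By Lemma 3.5, $H^*(V\mid V_{\phi^{-1}(S)})\gtrsim T$. So by (1), the singletons contribute expected weight $\gtrsim T/2$.

Now take a coordinate u in a listed couple. The earlier couples lie in $\phi^{-1}(S\setminus\{\phi(u)\})$. The set $S\setminus\{\phi(u)\}$ conditioned on $\phi(u)\in S$ has the same distribution as S conditioned on $\phi(u)\notin S$. By (1), and since conditioning does not increase entropy, the expected number of exposed coordinates in the listed couples is at most
$$2\,\mathbb E\sum_{u\notin\phi^{-1}(S)}\Bigl(1-H\bigl(\mathrm{ad}(V)_u\mid V_{\phi^{-1}(S)}\bigr)\Bigr)+o(n)\le2\bigl(T-H^*(V\mid V_{\phi^{-1}(S)})\bigr)+o(n)\lesssim0 .$$
Here the entropies inside the expectation are taken for fixed $(\Theta,S)$.

Each couple is listed with probability 1/2. The listed couples therefore contribute expected weight $\gtrsim(T+n_{\ne})/2$. Altogether $T+n_{\ne}/2\lesssim T$. □

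We can now finish the proof of Theorem 2.1. If a couple with equal symbols consists of two positions or of two slots, then two entries of $\mathrm{ad}(V)$ coincide. Given the list of these couples, each of them saves one entry in a description of $\mathrm{ad}(V)$. Since $H^*(V)\ge n-\iota n$, their expected number is $\lesssim0$.

Extend the couples that join a position to a slot to a bijection $\pi$, determined by $\Theta$. By Lemmas 3.5 and 3.6, the expected number of positions with $V_u\ne V_{\pi(u)}$ is $O(\sqrt\theta)T$. Choose $\theta$ so small that this number exceeds $\gamma T$ with probability at most 1/4.

Given $\Theta$, the word V is uniform among the partners of V' in $\mathcal W$. There are at most $q^n$ second words, so with probability at least 3/4 the word V' has at least $|\mathcal W|/(4q^n)$ partners. Hence for some value of $\Theta$ it has this many partners, and at least half of them have at most $\gamma T$ mismatches. Their number is at least $|\mathcal W|/(8q^n)\ge q^{2T-2\iota T}$, as required.

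## 4 Proof of Theorem 2.2

In this section logarithms are to base Q. Put $a=\tau_0/40$ and $\beta=a\gamma^2/(30c)$. We begin with a list-decoding form of (F3) for a single block. It follows by a standard argument; compare [4,7].

**Lemma 4.1** *For each $\xi\in F^c$, let $\Lambda(\xi)\subseteq F$ have size at most $Q^a$. There is a list $\mathcal L$ of at most $Q^{1/4}$ polynomials on $F^c$ of degree at most d with the following property. For any marked points, with probability at least $1-Q^{-a}$ over the surface $\sigma$, every $P\in\mathcal P$ outside $\{y\circ\sigma:y\in\mathcal L\}$ satisfies*
$$\Pr_{x\in X}[P(x)\in\Lambda(\sigma(x))]\le Q^{-a}.$$

**Proof:** Let $\eta=Q^{-5a}$, and first consider one function $g:F^c\to F$. By the Johnson bound, at most $4/\eta$ polynomials of degree at most d agree with g on an $\eta/2$ fraction of the points. List them, and let D be the set of points where g agrees with a listed polynomial.

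Replace g by random values on D. There are at most $Q^{(d+1)^c}$ polynomials of degree at most d. Each agrees with $\eta Q^c/2$ of the random values with probability at most $2^{-\eta Q^c/2}$. So for some choice of these values, no such polynomial agrees with the new function on an $\eta$ fraction of the points.

By (F3), for any assignment of polynomials of degree at most d to the lines, agreement with g at a point outside D has probability less than $2\eta$. A line polynomial that is not the restriction of a listed polynomial agrees with g on at most $4d/\eta\le\eta Q$ points of D.

Now cover the sets $\Lambda(\xi)$ by at most $Q^a$ functions g, and let $\mathcal L$ be the union of their lists. Then $|\mathcal L|\le4Q^{6a}\le Q^{1/4}$. For a parametrized line $\ell$, let $\mathrm{err}(\ell)$ be the maximum of $\Pr_\mu[\psi(\mu)\in\Lambda(\ell(\mu))]$ over polynomials $\psi$ of degree at most d that are not restrictions of members of $\mathcal L$. A uniform parametrized line is degenerate with probability $Q^{-c}\le\eta$. Hence
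$$\mathbb E_\ell\,\mathrm{err}(\ell)\le4\eta Q^a\le Q^{-3a}.$$

For each $\tau\in F_0$, the line $\sigma(\tau,\cdot)$ is uniform. So with probability at least $1-Q^{-a}$, the average of err over these lines is at most $Q^{-2a}$. Suppose this holds, and let P be as in the statement. For each $y\in\mathcal L$, the identity $P(\tau,\cdot)=y\circ\sigma(\tau,\cdot)$ holds for at most $d(k+1)$ values of $\tau$. The probability in the statement is therefore at most $Q^{-2a}+2d(k+1)Q^{-3/4}\le Q^{-a}$. □

Suppose that Theorem 2.2 fails. Then one set G witnesses near acceptance on an event of probability at least $2^{-T}Q^{-\beta T}\ge2Q^{-2\beta T}$. Write $\xi=\sigma(x)$ and $w=f(\xi)$. The tuple $\xi$ is uniform and independent of the walk and of x.

**Lemma 4.2** *This event contains an event $\mathcal G$ of probability at least $Q^{-2\beta T}$ on which, for every $S\subseteq G$ and every value of $\xi_S$, the tuple $w_S$ takes at most $Q^{6c\beta T}$ values.*

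**Proof:** Let $\alpha=Q^{-6c\beta T}$. Call $\xi$ *S-rare* if, among the tuples $\xi'$ with $\xi'_S=\xi_S$, at most an $\alpha$ fraction satisfy $f(\xi')_S=f(\xi)_S$. Let $\rho_S$ be the probability that G witnesses near acceptance and $\xi$ is S-rare.

Obtain $\tilde x$ from x by resampling outside S, and let $\tilde\xi=\sigma(\tilde x)$. By Cauchy–Schwarz, the event defining $\rho_S$ holds for both $(e,x)$ and $(e,\tilde x)$ with probability at least $\rho_S^2$. In that case $f(\tilde\xi)_S=f(\xi)_S$, because both equal $(P^e_u(x_u))_{u\in S}$.

Condition on the walk, x, $\tilde x$ and an S-rare $\xi$. Let j count the blocks $u\notin S$ for which $x_u$ and $\tilde x_u$ have the same first coordinate. At the other blocks outside S, the points $\tilde\xi_u$ are independent and uniform. So $f(\tilde\xi)_S=f(\xi)_S$ has conditional probability at most $\min(1,\alpha Q^{cj})\le\alpha^{1/c}Q^j$.

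Since $\mathbb E\,Q^j\le3^T$, we get $\rho_S\le2^TQ^{-3\beta T}$. Removing these events for all S costs probability at most $4^TQ^{-3\beta T}\le Q^{-2\beta T}$. In what remains, each value of $\xi_S$ allows at most $1/\alpha$ values of $w_S$. □

We now replace f by short lists for the individual blocks. Take entropies conditioned on $\mathcal G$. Then
$$H(\xi_G)\ge c|G|-2\beta T,\qquad H(\xi_S,w_S)\le c|S|+6c\beta T\quad\text{for all }S\subseteq G .$$
Apply the chain rule to the second bound, along a random sequence of $\lfloor\gamma T\rfloor$ distinct blocks of G. Some step has average entropy at most $c+7c\beta/\gamma$. So there is $R\subseteq G$ with $|R|\le\gamma T$ and
$$\sum_{u\in G\setminus R}H(\xi_u,w_u\mid\xi_R,w_R)\le c|G\setminus R|+7c\beta T/\gamma .$$
On the other hand,
$$\sum_{u\in G\setminus R}H(\xi_u\mid\xi_R,w_R)\ge H(\xi_G)-H(\xi_R,w_R)\ge c|G\setminus R|-8c\beta T .$$
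Subtracting,
$$\sum_{u\in G\setminus R}H(w_u\mid\xi_u,\xi_R,w_R)\le15c\beta T/\gamma=a\gamma T/2 .$$

For each value of $(\xi_R,w_R)$, let $\Lambda_u(\xi_u)$ be the set of values of $w_u$ whose probability given $(\xi_u,\xi_R,w_R)$ is at least $Q^{-a}$. Take this set to be empty if the condition has probability zero. Then $|\Lambda_u(\xi_u)|\le Q^a$. The expected number of $u\in G\setminus R$ with $w_u\notin\Lambda_u(\xi_u)$ is at most $\gamma T/2$. So with probability at least 1/2 there are at most $\gamma T$ such blocks.

Return to the original distribution of $(e,x)$, and condition only on a suitable value of $\xi_R$. Pigeonhole over the at most $Q^{6c\beta T}$ values of $w_R$ and the at most $2^T$ sets of exceptional blocks. We obtain *fixed* lists $\Lambda_u$ and a *fixed* set $G'\subseteq G\setminus R$, with $|G'|\ge(1-4\gamma)T$, such that the following event has probability at least $Q^{-9c\beta T}$:

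($*$) No block of G' is crowded, $P^e_u(x_u)\in\Lambda_u(\sigma_u(x_u))$ for all $u\in G'$, and the values $\mathrm{bits}(P^e_u)$ satisfy all sampled clauses that lie inside G'.

Conditioning on $\xi_R$ does not change the joint distribution of the walk and the pairs $(\sigma_u,x_u)$ for $u\notin R$. It also leaves $x_{G'}$ uniform and independent of e. Let $\mathcal L_u$ be the list that Lemma 4.1 gives for $\Lambda_u$. Call $u\in G'$ *stray* if $P^e_u\ne y\circ\sigma_u$ for all $y\in\mathcal L_u$. We bound the probability of ($*$) in two cases.

*At least $\gamma T$ blocks are stray.* Choose $\lceil\gamma T\rceil$ stray blocks, and specify which of their surfaces violate the conclusion of Lemma 4.1. There are at most $3^T$ choices. Given the walk, the surfaces are independent, so each specified violation contributes a factor $Q^{-a}$ to the probability. Given e, each remaining chosen block satisfies its list condition with probability at most $Q^{-a}$, independently. This case has probability at most $3^TQ^{-a\gamma T}$.

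*Fewer than $\gamma T$ blocks are stray.* At least $(1-5\gamma)T$ blocks of G' then have $P^e_u=y_u\circ\sigma_u$ with $y_u\in\mathcal L_u$. Set a variable of such a block to true when $y_u$ is nonzero at its point. This partial assignment satisfies every sampled clause inside its domain.

The fixed lists yield at most $Q^T$ such partial assignments. Each leaves at most $5\gamma T$ blocks unassigned, and these meet at most $\kappa M/2$ clauses. By (F1), each therefore violates at least $\kappa M/2$ clauses inside its domain. The walk avoids those clauses with probability at most $Q^{-2T}$. This case has probability at most $Q^{-T}$.

Since $9c\beta=0.3\,a\gamma^2<a\gamma<1$, the sum $3^TQ^{-a\gamma T}+Q^{-T}$ is less than $Q^{-9c\beta T}$ for large Q. This contradiction proves Theorem 2.2.

## 5 Conclusions

For every fixed $r\ge3$, the ratio of Nutov and Reichman cannot be improved to $m^{-o(1)}$, unless 3SAT can be decided in time $2^{O(N/\log^CN)}$ for every C. Our exponent $\delta$ is small and depends on C. We do not determine the best exponent, which may well be less than $1-1/r$.

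Two further limits are tied to the method. First, the catalog can hold only polynomials described by $O(\log T)$ bits. This restricts the saving in the exponent of the running time to a polylogarithmic factor, so we obtain neither NP-hardness nor hardness under Almost-ETH. Our reduction also lacks perfect completeness, and does not prove the Sliding Scale Conjecture [5]. Second, the permutation test takes two variables and consistency between challenges takes a third. The case $r=2$ raised in [18] is therefore not settled here.
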